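# Stable Points of Many Interactive Models at Every Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several models are retrained on one distribution, which reacts to all of them. Retraining converges when the feedback strength $\rho$ is below one. Slightly above one, finding a stable point can take a number of deployments exponential in the number of parameters. We show that this cost is governed by the dimension $d$ of the data that react. For bounded data, every $\rho$ and small $\delta$, an ensembled form of retraining finds a $\delta$-stable point with
$$(1/\delta)^{O(\rho^2(d+\log(1/\delta)))}$$
deployments, for any number of models of any size, and also from finite samples. For every $d$ and every $\rho$ above an absolute constant, we prove a matching lower bound against all randomized algorithms. Thus the complexity is quasi-polynomial, and it is not polynomial even for scalar data. We also find a second threshold at $\rho=\sqrt2$, where the worst-case entropy of the long-run states of retraining jumps from nearly $\log(1/\delta)$ to $\log^2(1/\delta)$.

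**Keywords:** Performative Prediction, Wasserstein Distance, Metric Entropy, Query Complexity.

## 1. Introduction

Firms that predict the same market also move it, so each firm trains on data shaped by everyone's models. Following the performative prediction of Perdomo et al. (2020), Yuan and Gao (2022) studied this situation for two models sharing one distribution. They proved that a stable point exists at every sensitivity, and that Repeated Risk Minimization (RRM) finds it at small sensitivity. They proposed three or more models as future work. Their results leave open what it costs to reach the stable point when the sensitivity is not small.

Narang et al. (2023) proved convergence for any number of players when an aggregate feedback strength $\rho$ is below one. Mahrous and Di Pietro (2026) refined this to a spectral condition. Beyond such conditions, learning can be chaotic (Piliouras and Yu, 2023). A $\delta$-stable point can still be found efficiently when $\rho-1$ is a small multiple of $\delta$ (Diakonikolas, 2025). For a larger multiple, Anagnostides et al. (2026) proved PPAD-hardness and a lower bound of $2^{\Omega(m)}$ retraining queries for $m$ parameters. Theirs is the closest work to ours.

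Another line of work changes the solution concept. Perdomo (2025) treated randomized predictors of binary outcomes, and Farina and Perdomo (2026a,b) found stable mixtures without any sensitivity assumption. With several firms, these are mixtures over joint deployments. We keep the original goal of one fixed model per firm.

In the hard instances of Anagnostides et al., the data have as many coordinates as the parameters. In the market that motivates Yuan and Gao, many large models may act on a single price. This work determines how much that difference matters, with no restriction on how the distribution depends on the models beyond Lipschitz continuity. Our contributions are as follows:

- For every $\rho$, the long-run states of RRM have $\delta$-entropy $O(\rho^2(d+\log\frac1\delta)\log\frac1\delta)$, whatever the number and size of the models.
- For $\rho<\sqrt2$, the entropy drops to $O_\rho((d+\log\log\frac1\delta)\log\frac1\delta)$, and to $O_\rho(\log\frac1\delta)$ for $d=1$. The constant $\sqrt2$ is sharp.
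- We give an algorithm that deploys averages of $O(\rho^2)$ past retrained models. The logarithm of its number of deployments obeys the same bounds, and its sample size per round is polynomial in $d$ and $1/\delta$.
- We prove that its exponent is optimal in $\rho$, $d$ and $\delta$ simultaneously, for $\rho$ above an absolute constant and small $\delta$.

Section 2 sets up the problem. Section 3 analyzes RRM without contraction, Section 4 gives the algorithm, and Section 5 gives the lower bound. Section 6 concludes. Complete proofs are in the appendices.

## 2. Learning with Many Models over Decision-Dependent Distributions

There are $n$ models with joint parameter $\theta=(\theta^1,\dots,\theta^n)\in\Theta=\prod_i\Theta_i\subseteq\mathbb R^m$, where each $\Theta_i$ is closed and convex. Norms are Euclidean unless marked.

An instance is $z=(s,u)$. The *reactive part* $u$ lies in a compact set $\mathcal U\subset\mathbb R^d$ of diameter at most $\Delta$. The optional *static part* $s$ lies in any standard Borel space, and its law does not depend on $\theta$. We call a function of $z$ Lipschitz if it is so in $u$, uniformly in $s$.

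Let $W(\mu,\mu')$ be the minimum of $\mathbb E\|u-u'\|$ over couplings of $\mu$ and $\mu'$ with $s=s'$. Without a static part, $W$ is the Wasserstein-1 distance, and we have the setting of Yuan and Gao with $n$ models and bounded data.

**Definition 1** *The distribution $\mathcal D(\cdot)$ is $\epsilon$-Lipschitz if $W(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.*

We assume this throughout. We also assume that each loss $\ell_i(z;\theta^i)$ is differentiable and $\gamma_i$-strongly convex in $\theta^i$, and that its gradient is $\beta_i$-Lipschitz in the data. Risks are assumed finite and differentiable under the expectation. Put
$$\kappa=\Big(\sum\nolimits_i\beta_i^2/\gamma_i^2\Big)^{1/2},\qquad \rho=\epsilon\kappa .$$
We measure data in units of $\Delta$ and parameters in units of $\kappa\Delta$. Then $\kappa=\Delta=1$ and $\epsilon=\rho$. Increasing $\epsilon$ if necessary, we take $\rho\ge1$.

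**Definition 2** *RRM iterates the map $G=(G_1,\dots,G_n)$, where*
$$G_i(\theta)=\arg\min_{x\in\Theta_i}\mathbb E_{z\sim\mathcal D(\theta)}[\ell_i(z;x)].$$
*A point is $\delta$-stable if $\|G(\theta)-\theta\|\le\delta$, and stable if $G(\theta)=\theta$. The set of $\delta$-stable points is $\Theta_\delta$.*

For $c\in\Theta$, the function $f_c(z)=-(\nabla\ell_i(z;c^i)/\gamma_i)_{i\le n}$ is 1-Lipschitz. Strong convexity and first-order optimality of $G(\theta)$ give
$$\|G(\theta)-c\|^2\le\int\langle f_c,\,G(\theta)-c\rangle\,d\mathcal D(\theta).\tag{1}$$
For $c=G(\theta')$, the same integrand has nonpositive integral under $\mathcal D(\theta')$. Subtracting gives
$$\|G(\theta)-G(\theta')\|\le\Big\|\int f_c\,d(\mathcal D(\theta)-\mathcal D(\theta'))\Big\|\le\min\{\rho\|\theta-\theta'\|,1\}.\tag{2}$$

We write $\mathbb B(c,r)$ for a closed ball in $\Theta$ with center $c\in\Theta$, and $\mathcal N(A,r)$ for the least number of such balls covering $A$. Always $0<\delta\le1/3$ and $\Lambda=\log(1/\delta)$. The constants $C$ are absolute, and $C_\rho,c_\rho>0$ depend only on $\rho$. Their values may change between occurrences.

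## 3. Analysis on Repeated Risk Minimization without Contraction

For $\rho\ge1$, RRM need not converge. It is nevertheless confined to a small set after a few iterations.

**Theorem 3** *For every $\rho\ge1$ and every $t\ge C\Lambda$,*
$$\max\big\{\log\mathcal N(G^t(\Theta),\delta),\ \log\mathcal N(\Theta_\delta,8\delta)\big\}\le C\rho^2(d+\Lambda)\Lambda .$$

Neither $n$ nor $m$ appears. For comparison, a parameter ball has entropy of order $m\Lambda$, and the space of all distributions on a $d$-dimensional cube has entropy of order at least $\delta^{-d}$. The next theorem identifies when the term $\Lambda^2$ is needed.

**Theorem 4** *(i) If $\rho<\sqrt2$ and $t\ge C_\rho\Lambda$, then*
$$\max\big\{\log\mathcal N(G^t(\Theta),\delta),\ \log\mathcal N(\Theta_\delta,C_\rho\delta)\big\}\le C_\rho(d+\log\Lambda)\Lambda .$$
*For $d=1$, the right side can be replaced by $C_\rho\Lambda$.*

*(ii) If $\rho>\sqrt2$ and $\delta$ is small enough, some problem with $d=1$ and no static part has $\exp(c_\rho\Lambda^2)$ stable points at mutual distances at least $\delta$.*

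The intuition is that models measure distance in $\ell_2$, whereas transport costs add as in $\ell_1$. Many orthogonal unit changes of the models are $\sqrt2$ apart, but low-dimensional distributions producing them must typically be about $2$ apart. Sustaining all of them takes a gain of $2/\sqrt2$.

This has linear antecedents. Hilbert space operators that factor through $L_1$ are Hilbert–Schmidt, by Grothendieck's theorem (Lindenstrauss and Pełczyński, 1968). The transport norm over $\mathbb R^d$ has the Dunford–Pettis property (Mason, 2026). Here we need a quantitative statement for nonlinear distribution maps and nonlinear minimizers.

**Proof sketch of Theorems 3 and 4.** Take finitely many points of a ball, and weight their images by a Gaussian kernel centered where the total weight is largest. The resulting random displacement $v$ is subgaussian. At any fixed data point, the test function $\langle f_c,v\rangle$ in (1) is therefore nearly flat with high probability, which forces $v$ to be small. Repeating over scales proves Theorem 3. For Theorem 4, two independent test functions are rarely steep at the same place. Their difference then costs the larger of their slopes, which yields $\sqrt2$. Details are in Appendices B.1 and B.2. □

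**Example 1** *Suppose that $n$ firms predict a bounded price from arbitrary static features, with $\beta_i/\gamma_i=\kappa_0$. Let the conditional law of the price be $\epsilon_0$-Lipschitz in the average parameter $\frac1n\sum_i\theta^i$. Then $d=1$, $\epsilon=\epsilon_0/\sqrt n$ and $\rho=\epsilon_0\kappa_0$.*

In the original units of this example, $\delta$-stability means that retraining changes the firms' parameters by at most $\delta\kappa_0\Delta$ in root mean square. Our entropy and deployment bounds are then independent of the numbers of firms, features and parameters.

## 4. Ensembled Risk Minimization over Data Distribution and Finite Sample

The small sets of Section 3 are unknown to the learners, and RRM may wander in them forever. The following rule reaches a stable point without knowing them.

**Definition 5** *Let $k=\lceil5\rho^2\rceil$ and $\theta_1\in\Theta$. In round $t$, Ensembled RRM deploys $\theta_t$ and retrains all models, obtaining $y_t\in\Theta$. If $\|y_t-\theta_t\|\le\delta/2$, it outputs $\theta_t$. Otherwise it chooses rounds $i_1,\dots,i_k\le t$, with repetition allowed, such that*
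$$\theta_{t+1}=\frac1k\sum_{j=1}^k y_{i_j}\quad\text{satisfies}\quad\max_{j\le k}\|\theta_{t+1}-\theta_{i_j}\|\le3\min_{i\le t}\|\theta_{t+1}-\theta_i\|.\tag{3}$$

Each firm averages its own past models over a common list of rounds. Choosing the list needs coordination, but only through sums of squared distances.

**Theorem 6** *Suppose that $\|y_t-G(\theta_t)\|\le\eta:=\delta/(400\rho)$ in every round. Then a choice satisfying (3) always exists. For any such choices, Ensembled RRM outputs a $\delta$-stable point after $T$ rounds, where*
$$\log T\le C\rho^2(d+\Lambda)\Lambda+C\rho^6\big(d+\log(\rho/\delta)\big).$$
*If $\rho<\sqrt2$, then $\log T\le C_\rho(d+\log\Lambda)\Lambda$. If also $d=1$, then $T\le\delta^{-C_\rho}$.*

For $\Lambda\ge\rho^4$, the first term dominates and $T\le(1/\delta)^{C\rho^2(d+\Lambda)}$. Exhaustive search for (3) takes $O(mkT^{k+2})$ arithmetic operations in total. For fixed $\rho$ and $d$, the work outside retraining is thus linear in $m$ and quasi-polynomial in $1/\delta$.

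The tolerance $\eta$ allows empirical minimizers. Suppose that, for each $c\in G(\Theta)$, the range of $z\mapsto\nabla\ell_i(z;c^i)/\gamma_i$ has diameter at most $\sigma_i$, and put $\sigma^2=\sum_i\sigma_i^2$. Without a static part, this holds automatically with $\sigma=1$.

**Corollary 7** *Let $p\in(0,1)$. Suppose that in round $t$ each model minimizes its empirical risk on its own independent sample from $\mathcal D(\theta_t)$, of size*
$$S_t\ge C\sigma^2\rho^2\delta^{-2}\log(2t/p).$$
*Then the conclusions of Theorem 6 hold with probability at least $1-p$.*

The finite-sample analysis of Yuan and Gao uses order $\delta^{-d}$ instances per round and requires $\rho<1/2$. Corollary 7 needs neither. Both proofs are in Appendix B.3.

## 5. Lower Bound on the Number of Deployments

We now allow any randomized algorithm that knows the loss and observes the whole distribution $\mathcal D(\theta)$ after deploying $\theta$.

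**Theorem 8** *There are absolute constants $\rho_0,C,c>0$ with the following property. Let $\rho\ge\rho_0$, $d\ge1$ and $\delta\le\rho^{-C}$. Any algorithm that finds a $\delta$-stable point with probability at least $1/2$ on every problem with these parameters needs at least*
$$(1/\delta)^{c\rho^2(d+\Lambda)}$$
*deployments in the worst case. This holds with one model, a squared loss, no static part, and a number of parameters polynomial in $d$ and $1/\delta$.*

Together, Theorems 6 and 8 show that for $\rho\ge\rho_0$, and for $\delta$ below a threshold depending only on $\rho$, the deployment complexity is
$$(1/\delta)^{\Theta(\rho^2(d+\log(1/\delta)))}.$$
In particular, no algorithm is polynomial in $m$ and $1/\delta$, even for scalar data.

The proof, in Appendix B.4, shows that the data can carry order $d+\Lambda$ bits at each of order $\Lambda$ scales, on order $\rho^2$ trees at once. These bits label the steps of a hidden path, and all approximately stable points lie near its end.

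## 6. Conclusion

For bounded data, the worst-case cost of reaching a stable point is determined by the feedback strength and the dimension of the reactive data. We have found its exponent up to a constant factor for strong feedback, together with a sharp entropy threshold at $\sqrt2$. Two questions remain open. For scalar data, we place the change from polynomial to superpolynomial deployment complexity only between $\sqrt2$ and $\rho_0$. For $d\ge2$, we do not know whether the term $\log\Lambda$ in Theorem 4 is necessary.

## References

E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 86, 1984.

I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

N. Aronszajn and P. Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. *Pacific J. Math.*, 6, 1956.

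K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*, 2015.

J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations. Preprint, 2025.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026a.

G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026b.

M. Hirsch, C. Papadimitriou, and S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5, 1989.

S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8, 1941.

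W. A. Kirk. Hyperconvexity of $\mathbb R$-trees. *Fund. Math.*, 156, 1998.

J. Lindenstrauss and A. Pełczyński. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.*, 29, 1968.

A. Mahrous and R. Di Pietro. The reflexivity threshold: A phase transition for multi-agent performative prediction. arXiv:2610.29577, 2026.

J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations*, 22, 1976.

F. Mason. The Dunford–Pettis property for Lipschitz-free spaces over $\mathbb R^n$. arXiv:2609.28842, 2026.

A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, and L. Ratliff. Multiplayer performative prediction: Learning in decision-dependent games. *JMLR*, 24, 2023.

J. C. Perdomo. Revisiting the predictability of performative, social events. In *ICML*, 2025.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

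G. Piliouras and F.-Y. Yu. Multi-agent performative prediction: From global stability and optimality to chaos. In *EC*, 2023.

A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. In *FOCS*, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M.-J. Yuan and W. Gao. Learning with interactive models over decision-dependent distributions. In *ACML*, 2022.

## Appendix A. Auxiliary Results

We use the following known facts.

- **Dudley's bound** (Vershynin, 2018, Theorem 8.1.6). Suppose a continuous process on a subset of a radius-$t$ ball in $\mathbb R^d$ satisfies $\|X_u-X_{u'}\|_{\psi_2}\le K\|u-u'\|$. Then its oscillation is at most $CKt(\sqrt d+a)$ with probability at least $1-2e^{-a^2}$.
- **Kakutani's theorem** (1941). A set-valued self-map of a nonempty compact convex set in $\mathbb R^m$, with closed graph and nonempty convex values, has a fixed point.
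- **Extension into trees** (Aronszajn and Panitchpakdi, 1956; Kirk, 1998). A Lipschitz map from a subset of a metric space into a finite metric tree, edges included, extends to the whole space with the same constant.
- **Caps** (Ball, 1997, Lemma 2.2). For a unit vector $\xi\in\mathbb R^d$, the cap $\{\langle\xi,\cdot\rangle\ge1/2\}$ has normalized spherical measure at most $e^{-d/8}$.

The first lemma uses Gaussian reweighting, in the spirit of localization (Eldan, 2013).

**Lemma 9** *Let $y_1,\dots,y_M\in\mathbb R^m$ and $\lambda>0$. Let $c$ maximize $Z_\lambda(c)=\frac1M\sum_ae^{-\lambda\|y_a-c\|^2}$. Draw $a$ with probability proportional to its summand, and put $v=y_a-c$. Then $\mathbb Ev=0$ and*
$$\mathbb Ee^{\langle h,v\rangle}\le e^{\|h\|^2/(4\lambda)}\quad\text{for all }h.\tag{4}$$
*If the points have diameter at most $D$, then $\|v\|\le D$, and every index has probability at most $e^{\lambda D^2}/M$.*

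**Proof.** A maximizer exists because $Z_\lambda$ vanishes at infinity. Its gradient is zero, so $\mathbb Ev=0$ and $c$ is a convex combination of the points. This gives the last sentence. Expanding the square gives
$$1\ge Z_\lambda(c+h/(2\lambda))/Z_\lambda(c)=e^{-\|h\|^2/(4\lambda)}\,\mathbb Ee^{\langle h,v\rangle}.\qquad\square$$

**Lemma 10** *Let $f$ be 1-Lipschitz, let $v$ satisfy (4), and put $\varphi_v=\langle f,v\rangle$. Fix $L>0$ and $\xi,p\in(0,1]$. Call $(s,u)$ bad for $v$ if some $u'\in\mathcal U$ has*
$$|\varphi_v(s,u')-\varphi_v(s,u)|>L(\|u'-u\|+\xi).$$
*There is an absolute $C_0\ge1$ such that each fixed point is bad with probability at most $p$ whenever*
$$\lambda L^2\ge C_0\big(d+\log(\log(4/\xi)/p)\big).$$

**Proof.** By (4), Dudley's bound applies to $\varphi_v(s,\cdot)$ with $K=C/\sqrt\lambda$. Apply it to the balls around $u$ of radii $t=2^j\xi$, for $0\le j\le\lceil\log_2(1/\xi)\rceil$. A union bound shows that all the oscillations are at most $Lt/2$ with probability at least $1-p$. Every $u'$ lies in one of these balls with $t\le2(\|u'-u\|+\xi)$. □

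For the constructions, split $\mathbb R^m$ into $M$ blocks of dimension at most $d$, and let $\|x\|_*$ be the sum of the Euclidean norms of the blocks.

**Lemma 11** *Suppose $H:\mathbb R^m\to\mathbb R^m$ satisfies $\|H(x)-H(x')\|_*\le\rho\|x-x'\|$, and every block of $H(x)$ has norm at most $A$. Put $a=1/(4M^2A)$. Then $G(\theta)=aH(\theta/a)$ is the RRM map of a one-model problem with no static part, $\kappa=\Delta=1$ and $\epsilon=\rho$. The loss depends only on the block sizes, and $G(\theta)$ determines $\mathcal D(\theta)$.*

**Proof.** Identify each block with a subspace of $\mathbb R^d$. Let $z_j=(j/M)e_1$, and let $\mathcal U$ consist of all $z_j+w$ with $w$ in block $j$ and $\|w\|\le1/(4M)$. Its diameter is at most one.

Let $f(z_j+w)$ equal $w$ in block $j$ and zero elsewhere. Different pieces of $\mathcal U$ are at least $1/(2M)$ apart, so $f$ is 1-Lipschitz. Take $\ell(z;\theta)=\frac12\|\theta-f(z)\|^2$, and let $\mathcal D(\theta)$ be uniform on the $M$ points $z_j+M\,G(\theta)_j$. The risk minimizer is $\mathbb Ef=G(\theta)$. Matching atoms gives $W(\mathcal D(\theta),\mathcal D(\theta'))\le\|G(\theta)-G(\theta')\|_*$. □

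**Trees.** Let $\Sigma$ be a set of unit vectors in $(\mathbb R^d)^b$, each supported on one block, with pairwise inner products at most $1/2$. Fix a depth $J$ and a ratio $0<\nu\le1/2$. A word $w\in\Sigma^J$ has the *leaf* $(\nu w_1,\dots,\nu^Jw_J)$. Its *branch* starts at zero and grows these $J$ components linearly, one after another. The branches form a tree $\mathcal T$, whose path metric satisfies $d_{\mathcal T}(x,x')\ge\|x-x'\|_*$.

## Appendix B. Detailed Proofs

In B.1 and B.2 we apply Lemma 9 to images $y_a=G(\theta_a)$ of points $\theta_a\in\mathbb B(\theta_0,r)$, and Lemma 10 to $f=f_c$. Write $\mu=\mathcal D(\theta_a)$ for the random index $a$, and $\mu_0=\mathcal D(\theta_0)$. By (1) and $\mathbb Ev=0$,
$$\mathbb E\|v\|^2\le\mathbb E\int\varphi_v\,d\mu=\mathbb E\int\varphi_v\,d(\mu-\mu_0).\tag{5}$$

### B.1 Proof of Theorem 3

We first show that, for all $r>0$ and $0<\alpha\le1$,
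$$\log\mathcal N\big(G(\mathbb B(\theta_0,r)),\alpha\big)\le C(\rho r/\alpha)^2\big(d+\log(2/\alpha)\big).\tag{6}$$

Let $b\le\min\{1,\rho r\}$, and take $M$ images with mutual distances in $(b,4b]$. Choose $\xi=b$, $p=b^2/16$, $L=b^2/(32\rho r)$, and the smallest $\lambda$ allowed by Lemma 10.

Evaluate (5) on an optimal coupling of $\mu_0$ and $\mu$. A pair whose first point is bad contributes at most $\|v\|\le1$. Since $\mu_0$ does not depend on $v$, such pairs have expected mass at most $p$. Hence
$$\mathbb E\|v\|^2\le L(\rho r+\xi)+p\le b^2/8 .$$
So $\|v\|\le b/2$ with probability at least $1/2$. At most one of the images lies within $b/2$ of $c$, and Lemma 9 gives $M\le2e^{16\lambda b^2}$. Thus
$$\log M\le C(\rho r/b)^2(d+\log(2/b)).$$

This bounds the logarithm of the number of radius-$b$ balls needed to cover the part of the image inside any radius-$2b$ ball. By (2), the whole image lies in one ball of radius $\min\{1,\rho r\}$. Summing over $b=\alpha,2\alpha,\dots$ proves (6).

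We now iterate over scales, as is usual for attractors (Mallet-Paret, 1976). Say that $G$ *condenses at radius $r$ with ratio $q<1$ and cost $K$* if every finite family in a radius-$r$ ball has at least an $e^{-K}$ fraction of its images in one radius-$qr$ ball. Suppose this holds for all $r\ge\delta/2$, and let $J$ be least with $q^J\le\delta/2$.

Take points of $G^t(\Theta)$, with $t>J$, that are more than $\delta$ apart. Each has the form $G^J(x)$ with $x\in G(\Theta)$, and these $x$ lie in a ball of radius one. After $J$ condensations, an $e^{-JK}$ fraction of the points lies in a ball of radius $\delta/2$. That ball holds at most one of them, so there are at most $e^{JK}$ points.

Next take $\delta$-stable points, and put $r_j=2q^j+\delta/(1-q)$. They all lie in a ball of radius $r_0$. Each is within $\delta$ of its image, and $qr_j+\delta=r_{j+1}$. Hence an $e^{-JK}$ fraction lies in a ball of radius $r_J\le2\delta/(1-q)$. Since maximal separated sets are covers, we obtain
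$$\mathcal N(G^t(\Theta),\delta)\le e^{JK},\qquad\mathcal N\big(\Theta_\delta,4\delta/(1-q)\big)\le e^{JK}.\tag{7}$$

For $r\ge2$ and $q\ge1/2$, condensation has cost zero by (2). For $\delta/2\le r\le2$, inequality (6) gives $q=1/2$ and $K=C\rho^2(d+\Lambda)$. Now (7) proves the theorem. □

### B.2 Proof of Theorem 4

**Part (i).** Fix $\rho/\sqrt2<q_0<q<1$. By (7), it suffices to prove condensation at each $r\le2$ with ratio $q$ and cost $C_\rho(d+\log\log(8/r))$, or cost $C_\rho$ when $d=1$.

Let $\zeta\in(0,1)$ be chosen later. Put $L=\zeta r$, $\xi=r/2$, $p=\zeta$ and $\lambda_1=K_1/r^2$, where
$$K_1=C_0\zeta^{-2}\big(d+\log(\log(8/r)/\zeta)\big)\ \text{ if }d\ge2,\qquad K_1=\zeta^{-3}\ \text{ if }d=1.$$
Apply Lemma 9 to a family of $M$ images, with any $\lambda\ge\lambda_1$. Let primes denote an independent copy. Note that $\|v\|\le3r$, $W(\mu,\mu')\le3r$ and $W(\mu,\mu_0)\le2r$. We claim that
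$$2\mathbb E\|v\|^2\le\mathbb E\int(\varphi_v-\varphi_{v'})\,d(\mu-\mu')\le\mathbb E\big[\max\{\|v\|,\|v'\|\}\,W(\mu,\mu')\big]+C\zeta r^2.\tag{8}$$
The first inequality follows from (5), because the cross terms have mean zero.

*The second inequality for $d\ge2$.* We use a one-sided form of Lipschitz truncation (compare Acerbi and Fusco, 1984). Define
$$F_v(s,u)=\min_{u'\in\mathcal U}\{\varphi_v(s,u')+L\|u-u'\|\},\qquad g_v=(\varphi_v-F_v-L\xi)_+ .$$
The function $F_v$ is $L$-Lipschitz, and $0\le\varphi_v-g_v-F_v\le L\xi$. The function $g_v$ is nonnegative and $(\|v\|+L)$-Lipschitz, and it vanishes at points that are not bad for $v$. Write
$$\varphi_v-\varphi_{v'}=(\varphi_v-g_v)+(\varphi_{-v'}-g_{-v'})+\max\{g_v,g_{-v'}\}+\min\{g_v,g_{-v'}\}.$$
Against $\mu-\mu'$, each of the first two terms integrates to at most $L(3r+\xi)$. The third integrates to at most $(\max\{\|v\|,\|v'\|\}+L)\,W(\mu,\mu')$.

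The fourth term, call it $g$, is $4r$-Lipschitz and vanishes except at points bad for both $v$ and $v'$. Condition on the first copy, and fix an optimal coupling of $\mu$ and $\mu_0$. For any coupled pair, the probability that either point is bad for $v'$ is at most $2\zeta$. Therefore
$$\mathbb E\Big|\int g\,d(\mu-\mu_0)\Big|\le2\zeta\cdot4r\cdot2r .$$
Exchanging the copies gives the same bound for $\mu'-\mu_0$. This proves (8).

*The second inequality for $d=1$.* Interpolate $f_c(s,\cdot)$ linearly across the gaps of $\mathcal U$, and let $\dot f$ be its derivative, so $\|\dot f\|\le1$ almost everywhere. Let $\bar\mu(s,u)=\mu((u,\infty)\mid s)$. Integrating over the law of $s$ and Lebesgue measure in $u$,
$$\int\varphi_v\,d(\mu-\mu')=\iint\langle\dot f,v\rangle(\bar\mu-\bar\mu'),\qquad W(\mu,\mu')=\iint|\bar\mu-\bar\mu'|.$$
Let $I_v$ be the indicator of $|\langle\dot f,v\rangle|>L$. By (4) and Chebyshev's inequality, $\mathbb EI_v\le1/(2\lambda L^2)\le\zeta$ at almost every point. Moreover,
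$$|\langle\dot f,v-v'\rangle|\le\max\{\|v\|,\|v'\|\}+L+3rI_vI_{v'},$$
$$I_vI_{v'}|\bar\mu-\bar\mu'|\le I_{v'}|\bar\mu-\bar\mu_0|+I_v|\bar\mu'-\bar\mu_0|.$$
Independence now gives (8).

*From (8) to condensation.* The two copies of $\theta_a$ are independent and lie in a radius-$r$ ball, so $\mathbb EW(\mu,\mu')^2\le2\rho^2r^2$. Using $xy\le x^2+y^2/4$ in (8),
$$2\mathbb E\|v\|^2\le\mathbb E\max\{\|v\|^2,\|v'\|^2\}+(\rho^2/2+C\zeta)r^2.\tag{9}$$

For $\lambda=j\lambda_1$, let $\mathbb E_j$ denote expectation, and put $V_j=\mathbb E_j\|v\|^2$ and $Z_j^*=\max_cZ_\lambda(c)$. For $j\ge2$, evaluating each kernel sum at the other's maximizer gives
$$\mathbb E_je^{\lambda_1\|v\|^2}\le\frac{Z^*_{j-1}}{Z^*_j}\le\frac1{\mathbb E_{j-1}e^{-\lambda_1\|v\|^2}}\le e^{\lambda_1V_{j-1}}.$$
By Jensen's inequality, the expected maximum in (9) is at most $V_{j-1}+(\log2)/\lambda_1\le V_{j-1}+\zeta r^2$. Hence
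$$2V_j\le V_{j-1}+(\rho^2/2+C\zeta)r^2,\qquad V_1\le9r^2 .$$

Choose $\zeta$ small and $j$ large, depending only on $\rho$, so that $V_j\le q_0^2r^2$. Then $\|v\|\le qr$ with probability at least $1-q_0^2/q^2$. Each index has probability at most $e^{9jK_1}/M$. So $\mathbb B(c,qr)$ contains at least a $(1-q_0^2/q^2)e^{-9jK_1}$ fraction of the images, as required.

**Part (ii).** Build the tree of Appendix A with $d=1$, $b=2^J$ and $\Sigma$ the standard basis. Choose $\nu$ so that $\sqrt2/(1-\nu)\le\rho$.

Two leaves that first differ at level $j$ have Euclidean distance at least $\sqrt2\nu^j$ and tree distance at most $2\nu^j/(1-\nu)$. So the identity on the leaves extends to a $\rho$-Lipschitz map $H:\mathbb R^{bJ}\to(\mathcal T,d_{\mathcal T})$. Lemma 11, with $A=1$ and $M=bJ$, gives $2^{J^2}$ stable points at mutual distances at least $\nu^J/(4J^24^J)$. Take $J=\lfloor c_\rho\Lambda\rfloor$. □

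### B.3 Proofs of Theorem 6 and Corollary 7

Suppose the algorithm has not stopped. Let $x$ be a convex combination of points $y_i$ whose rounds satisfy $\|x-\theta_i\|\le3r$. Each of these $y_i$ is within $3\rho r+\eta$ of $G(x)$, and hence so is $x$. Thus $\delta/2<\|y_i-\theta_i\|\le9\rho r+2\eta$. We record that
$$\|x-G(x)\|\le3\rho r+\eta,\qquad r>\delta/(20\rho)=20\eta.\tag{10}$$

*A choice exists.* On $\operatorname{conv}\{y_1,\dots,y_t\}$, the map
$$x\mapsto\operatorname{conv}\{y_i:\theta_i\text{ is a nearest past deployment to }x\}$$
has a closed graph. Let $x$ be a Kakutani fixed point, and let $r$ be its distance to the nearest deployment. By (10), the $y_i$ representing $x$ lie within $\rho r+\eta\le1.05\rho r$ of $G(x)$.

We sparsify by Maurey's sampling argument, which Barman (2015) used for equilibria. The average $x'$ of $k$ independent draws from this convex combination has
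$$\mathbb E\|x'-x\|^2\le(1.05\rho r)^2/k\le r^2/4 .$$
So some $x'$ is within $r/2$ of $x$. It is at least $r/2$ from every deployment and at most $3r/2$ from the chosen ones. This is (3).

*Counting rounds.* Put $r_t=\min_{i<t}\|\theta_t-\theta_i\|$. For $t\ge3$, inequalities (10) and (2) give $20\eta<r_t\le1+2\eta<2$. Split these rounds into $O(\log(\rho/\delta))$ classes $r<r_t\le2r$, where $r=2^j\cdot20\eta\le2$ and $j\ge0$.

Within a class, the deployments are more than $r$ apart, and they are $7\rho r$-stable by (10). Since $7\rho r\ge\delta/3$, Theorem 3 covers them by $\exp(C\rho^2(d+\Lambda)\Lambda)$ balls of radius $56\rho r$. If $7\rho r>1/3$, one ball suffices by (2).

A deployment of this class in such a ball $\mathbb B(c,56\rho r)$ is within $\eta$ of an average of $k$ points of $G(\mathbb B(c,62\rho r))$. By (6), this image has an $r/4$-cover of size $N$, with
$$\log N\le C\rho^4(d+\log(\rho/\delta)).$$
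So the deployment is within $r/4+\eta<r/2$ of one of $N^k$ averages of centers. Each average serves at most one deployment of the class. Multiplying the counts proves the first bound on $T$.

For $\rho<\sqrt2$, use Theorem 4 instead. The balls have radius $C_\rho r$, and $k\log N\le C_\rho(d+\Lambda)$, which gives the other two bounds. At termination, $\|G(\theta_t)-\theta_t\|\le\delta/2+\eta\le\delta$. □

*Finite samples.* Condition on the past and put $c=G(\theta_t)$. The argument for (2), applied to each model, bounds $\|y_t-c\|$ by the norm of the vector of sampling errors of the components of $f_c$. This norm has mean at most $\sigma/\sqrt{S_t}$. Changing one instance of model $i$ changes it by at most $\sigma_i/S_t$. By the bounded differences inequality, it exceeds $(1+a)\sigma/\sqrt{S_t}$ with probability at most $e^{-2a^2}$. Set this probability to $6p/(\pi^2t^2)$ and sum over $t$. □

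### B.4 Proof of Theorem 8

Hiding a fixed point at the end of a path is the method of Hirsch et al. (1989), developed for the Euclidean norm by Rubinstein (2016). Their maps are small perturbations of the identity, whose Lipschitz constant into $\|\cdot\|_*$ is $\sqrt M$. This is too large for Lemma 11, so we replace the identity by a retraction onto a product of trees.

**Step 1: the trees.** Take $\nu=1/2$ and $b=2^J$. A maximal family of unit vectors in $\mathbb R^d$ with inner products at most $1/2$ has at least $e^{d/8}$ members, because its caps cover the sphere. Placing one such family in each block gives $|\Sigma|\ge2^Je^{d/8}$.

We claim that $d_{\mathcal T}(x,x')\le4\|x-x'\|$ on $\mathcal T$. Let $a\xi$ and $a'\xi'$ be the components at the first level $j$ where $x$ and $x'$ differ, with $\xi,\xi'\in\Sigma$ and $a\ge a'\ge0$.

- If $\xi\ne\xi'$, then $d_{\mathcal T}(x,x')\le2(a+a')\le4\|a\xi-a'\xi'\|$.
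- If $\xi=\xi'$, then $x'$ vanishes at deeper levels. Writing $a''$ for the norm of $x$ at level $j+1$, we have $d_{\mathcal T}(x,x')\le a-a'+2a''\le3\|x-x'\|$.

By extension into trees, there is a retraction $R_0$ onto $\mathcal T$ with $\|R_0x-R_0x'\|_*\le4\|x-x'\|$.

**Step 2: the path.** Fix an integer $Q\ge1$ and put $h=2^{-J}/100$. A *label* $w$ is a $Q$-tuple of words, so there are $V=|\Sigma|^{JQ}$ labels. Let $c_w:[0,Q]\to\mathcal T^Q$ start at zero and traverse the $Q$ branches one after another, each at constant speed in unit time. Looking at a letter where two labels differ gives
$$\|c_{w'}(t)-c_w(Q)\|\ge2^{-J}\sqrt3/2>50h\qquad(w\ne w',\ 0\le t\le Q).\tag{11}$$

Take distinct labels $w_0,\dots,w_N$ and put $t_*=2QN$. The path $\Gamma(t)$, for $0\le t\le t_*$, consists of two *registers* and a *clock*. For $|t-2Qi|\le2Q$, register $i\bmod2$ holds
$$c_{w_i}\big(\min\{Q,\ 2Q-|t-2Qi|\}\big).$$
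The clock is $2Q(\cos\frac{\pi t}{4Q},\sin\frac{\pi t}{4Q})$, stored in two scalar blocks. Then
$$\min\{|t-t'|,50h\}\le\|\Gamma(t)-\Gamma(t')\|,\qquad\|\Gamma(t)-\Gamma(t')\|_*\le5|t-t'|.\tag{12}$$

The second inequality follows by adding speeds. For the first, choose $i$ with $|t-2Qi|\le Q$, so that one register holds $c_{w_i}(Q)$. If the distance is below $50h$, then (11) forces $|t'-2Qi|\le2Q$. Hence $|t-t'|\le3Q$, and the clocks alone are at least $|t-t'|$ apart.

Extend $\Gamma$ as a constant beyond each endpoint. Let $R$ apply $R_0$ to each of the $2Q$ tree components and clip the clock coordinates to $[-2Q,2Q]$. Then $R$ is independent of the labels, fixes the path, and satisfies $\|Rx-Rx'\|_*\le8\sqrt Q\|x-x'\|$.

Let $e(x)$ be the distance from $x$ to the path, attained at some $t_0\in[0,t_*]$. For $e(x)<4h$, define
$$\tau(x)=\min\big\{t+2\|x-\Gamma(t)\|:\ t\in[0,t_*],\ \|x-\Gamma(t)\|\le20h\big\}.$$
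By (12), every feasible $t$ has $|t-t_0|\le\|x-\Gamma(t)\|+e(x)$. It follows that $t_0\le\tau(x)\le t_0+2e(x)$, and that a minimizer has $\|x-\Gamma(t)\|\le3e(x)<12h$. A minimizer therefore stays feasible for nearby points, so $\tau$ is locally 2-Lipschitz.

**Step 3: the map.** Add one scalar block $y$. Write $[a]=\min\{1,\max\{0,a\}\}$, and set $\phi_i=[y/Q-i+1]$ for $i=1,\dots,4$. Set
$$\chi=[3-e(x)/h],\qquad\psi=[2-e(x)/h],\qquad\psi_0=[2-\|x-\Gamma(0)\|/h]\le\psi,$$
$$P=\chi\,\Gamma\big(\tau(x)+20h(1-2\phi_2)\big)+(1-\chi)R(x),\qquad\omega=\phi_1\big((1-\phi_3)\psi+\phi_3\psi_0\big),$$
where $P=R(x)$ if $\chi=0$. Define $H=(H_1,H_2)$ by
$$H_1=(1-\phi_4)P+\phi_4\Gamma(0),\qquad H_2=y+h(1-2\omega)\ \text{ clipped to }[-Q,5Q].$$

Where $e(x)<4h$, both points mixed in $P$ are within $C\sqrt Q\,h$ of $\Gamma(t_0)$ in $\|\cdot\|_*$. This offsets the Lipschitz constant $1/h$ of $\chi$. Also $\|P-\Gamma(0)\|_*\le CQ$, while $\phi_4$ is $1/Q$-Lipschitz, and $h\omega$ is $C$-Lipschitz. Hence $H$ is locally, and so globally, $C_1\sqrt Q$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, for an absolute $C_1\ge2$. Its blocks have norm at most $5Q$.

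**Step 4: approximate fixed points.** Suppose $\|H(x,y)-(x,y)\|\le h/2$.

If $y\le0$, then $\omega=0$ and $H_2\ge y+h$. If $y\ge4Q$, then $H_1=\Gamma(0)$, which forces $\omega=\psi_0=1$ and $H_2\le y-h$. Both are impossible.

So $0<y<4Q$, no clipping occurs, and $0<\omega<1$. In particular $\psi>0$, so $e(x)<2h$ and $\chi=1$. We exclude three ranges of $y$.

- If $Q\le y\le2Q$, then $\psi=\omega<1$, so $e(x)>h$. But $H_1$ lies on the path.
- If $2Q\le y\le3Q$, then $\psi_0\le\omega<1$, so $\|x-\Gamma(0)\|>h$. Now $H_1=\Gamma(\tau(x)-20h)$ is either $\Gamma(0)$ or has parameter in $[0,t_0-16h]$. In the latter case it is at least $14h$ from $x$, by (12).
- If $3Q\le y<4Q$, then $\omega=\psi_0$, so $h<\|x-\Gamma(0)\|<2h$. Then $\tau(x)\le4h$ and $H_1=\Gamma(0)$.

In each case $\|H_1-x\|>h$, a contradiction. Hence $y<Q$ and $H_1=\Gamma(\tau(x)+20h)$. If $t_0\le t_*-20h$, then (12) gives $\|H_1-x\|\ge18h$. Therefore $t_0>t_*-20h$, and a register of $x$ is within $2h$ of $c_{w_N}(Q)$.

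**Step 5: the end is hidden.** Say that $x$ *names* $w$ if one of its registers is within $20h$ of $c_w(Q)$. By (11), a point names at most two labels. A *lookup* of a label reports whether it equals some $w_i$, and if so returns $i$ and its neighbors in the sequence.

If $\|x-\Gamma(t)\|\le20h$ and $|t-2Qi|\le Q$, then $x$ names $w_i$. Looking up $w_i$ determines $\Gamma$ on all of $|t'-2Qi|\le2Q$. So $H(x,y)$ can be computed from $w_0$ and two lookups. By Step 4, a successful output names $w_N$.

Let $N=\lfloor V^{1/3}\rfloor$, draw the distinct labels uniformly at random, and reveal $w_0$. Consider an algorithm with at most $N/4$ evaluations, and also look up the labels named by its output. For large $V$, this makes fewer than $N$ lookups.

Call a lookup *lucky* if it hits a path label that has not been revealed. Before the first lucky lookup, the revealed labels form a prefix that grows by at most one per lookup. The remaining path labels are uniform among those neither revealed nor looked up. So the probability of any lucky lookup is at most $N^2/(V-2N)<1/2$. Without one, $w_N$ is never looked up. Thus, for some fixed choice of labels, the algorithm succeeds with probability below $1/2$.

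**Step 6: parameters.** Take $\rho_0=C_1$, $Q=\lfloor(\rho/C_1)^2\rfloor$ and $J=\lfloor\frac14\log_2(1/\delta)\rfloor$. Apply Lemma 11 with $A=5Q$ and $M=2QJ2^J+3$. Each deployment is simulated by one evaluation of $H$.

A $\delta$-stable point gives a point that $H$ moves by at most $20QM^2\delta$. This is at most $h/2$ once $10^5Q^3J^2\le2^J$, which holds for $\delta\le\rho^{-C}$. Finally, $m\le dM$ and
$$\log V\ge QJ(J\log2+d/8)\ge c\rho^2\Lambda(d+\Lambda).$$
The bound $N/4$ of Step 5 therefore has the stated size. □
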